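\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[onehalfspacing]{setspace}
\usepackage{geometry}
\usepackage{url}
\newtheorem{tm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{df}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Two-Person Bargaining when the Disagreement Payoffs are Correlated: Archimedean Priors and the Myerson--Satterthwaite Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two players who bargain over finitely many issues. Their disagreement payoffs are monotone in correlated one-dimensional types, the two strongest types prefer not to agree, participation is decided at the interim stage, and money can only pass from one player to the other. Among smooth priors with full support, we determine those for which the Myerson--Satterthwaite theorem holds in all such problems: they are the priors with an Archimedean copula. Under these priors, if values and costs overlap on some issue, efficiency cannot even be approximated, however strong the correlation and however large the side bets. Under every other prior, some overlapping problem with five issues can be solved efficiently. For negatively dependent Archimedean priors we also compute the least subsidy that efficiency requires and, in a class of linear problems, the optimal mechanism.
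\end{abstract}

\newpage

\section{Introduction}

In this paper, we ask whether two bargainers with correlated private information can reach efficient agreements without a third party's money. Myerson and Satterthwaite (1983) proved that they cannot if their information is independent. Independence is commonly regarded as essential, since correlation allows a player's report to be checked by a bet on the report of someone else. Such bets can restore efficiency if a broker takes the other side (Cr\'emer and McLean, 1988; McAfee and Reny, 1992) or if there are at least three players (Kosenok and Severinov, 2008). Two bargainers who are on their own can only bet against each other.

As an example, let a buyer's value and a seller's cost each be uniform on $[0,1]$. Under independence, efficient trade requires a subsidy of $1/6$. Now make value and cost positively correlated by joining them with a Frank copula. However weak the correlation, a broker can arrange efficient trade at no expected cost to herself. Our results imply that, without the broker, trade remains inefficient at every level of correlation. In fact, as the correlation becomes perfect, the lump-sum subsidy that is needed tends to $1/2$, although the gains from trade tend to $0$.

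Our starting point is Van Damme and Lang (2024). They study two players whose disagreement payoffs are private and correlated, assuming that agreement is always efficient. With a linear Pareto frontier and a prior with full support, an efficient mechanism is then a constant-sum game, and correlation is of no use. We take up the case that they set aside, in which disagreement can be efficient. The payments still form a zero-sum game, but the decision whether to agree does not. The question is how much of their conclusion survives.

We allow any finite number of issues. On each issue, a player's disagreement payoff is continuous and nondecreasing in his type, and agreement between the two strongest types is inefficient. As in Myerson and Satterthwaite, the ranges of values and costs overlap on at least one issue. Payments are bounded, but the designer chooses the bound. For smooth priors with full support, we obtain the following dichotomy.

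If the copula of the types is \emph{Archimedean}, then in every such problem the surplus of individually rational mechanisms is bounded away from the first best (Theorem 1). This includes the classic problem with one object. The Archimedean class contains independence and the Clayton, Frank and Gumbel families, so that the dependence can have either sign and be arbitrarily close to perfect.

If the copula is \emph{not} Archimedean, then there is such a problem, with five issues, that has an exactly efficient and individually rational mechanism (Theorem 2). If the types are moreover negatively dependent, which means that the buyer's value and the seller's cost move together, then \emph{every} problem can be solved efficiently once it is linked to four suitable issues with one-sided private information. This applies, for example, to a Gaussian copula with any negative correlation. Under an Archimedean prior such linking never works.

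The reason for Theorem 1 is that an Archimedean prior provides a scale on which the density depends only on the sum of the two types. If player 1 overstates his strength by a fixed amount on this scale, the reports have exactly the same distribution as if player 2 does so. A payment that punishes one of these lies therefore rewards the other. We show that, under the efficient rule, the two lies are profitable in total. Theorem 2 rests on the fact that every other prior admits a zero-sum bet, with three messages per player, from which the strong types of \emph{both} players expect to gain.

The converse in Theorem 2 uses several issues. With a single issue we show that the impossibility fails for some affiliated priors arbitrarily close to independence (Proposition 1), but we do not determine the exact class of priors for which it holds.

Earlier impossibility results under correlation limit the bets, or the information on which they can be based. Kosmopoulou and Williams (1998) fix a bound on transfers and stay close to independence. Compte and Jehiel (2009) let the players quit \emph{ex post}, and Dobzinski and Shaulker (2024) impose \emph{ex-post} individual rationality. Neeman (2004) assumes that beliefs do not determine preferences. We make none of these assumptions. With interim participation and \emph{ex-post} budget balance, the results that we know of concern finite type spaces. Kunimoto and Zhang (2026) give a necessary condition for efficient trade in such spaces, and derive from it an impossibility result for highly interdependent values; see also Gresik (1991) on two-type models. The zero-sum argument of Van Damme and Lang has counterparts in Kattwinkel et al.\ (2022) and Kartik et al.\ (2026), where payoffs do not depend on types. The principle that a balanced budget cannot deter deviations whose author cannot be identified comes from the theory of partnerships (Holmstr\"om, 1982; Legros and Matthews, 1993), and it underlies the identifiability condition of Kosenok and Severinov (2008). Our contribution is to find the priors for which it rules out efficient bargaining.

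Section 2 describes the model. Section 3 treats Archimedean priors and Section 4 all the others. Section 5 derives the least subsidy and an optimal mechanism, and Section 6 concludes. Proofs that would interrupt the argument are in the Appendix.

\section{The model}

Two risk-neutral players bargain over issues $k=1,\dots,K$. Player $i$ privately knows his type $t_i\in T_i=(0,1)$. Agreement on issue $k$ gives him a commonly known payoff $u_i^k$, and disagreement gives him $d_i^k(t_i)$, where $d_i^k$ is continuous and nondecreasing on $[0,1]$. Higher types are therefore stronger. Utility is additive across issues and money. We write
\[
v^k(t_1)=u_1^k-d_1^k(t_1),\qquad c^k(t_2)=d_2^k(t_2)-u_2^k ,
\]
and think of player 1 (he) as a buyer with value $v^k$ and of player 2 (she) as a seller with cost $c^k$. Note that $v^k$ is nonincreasing and $c^k$ is nondecreasing.

A \emph{bargaining problem} is a list $\Gamma=(v^k,c^k)_{k\le K}$ with $v^k(1)<c^k(1)$ for all $k$. Let
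\[
I^k=\big(v^k(1),v^k(0)\big)\cap\big(c^k(0),c^k(1)\big).
\]
The problem is \emph{overlapping} if $I^k\neq\emptyset$ for some $k$. An issue is \emph{one-sided} if $v^k$ or $c^k$ is constant. The problems in the theorem of Myerson and Satterthwaite (1983) are overlapping problems with $K=1$.

Types are measured as quantiles, so that each is uniform and their joint distribution function $F$ is a copula. We assume throughout that the prior is \emph{regular}. By this we mean that it has a continuous density $f>0$ on $T=(0,1)^2$, that $f(t_1,\cdot)$ and $f(\cdot,t_2)$ always integrate to $1$, and that the conditional distribution functions
\[
F_1(t_1,t_2)=\int_0^{t_2}f(t_1,s)\,ds,\qquad F_2(t_1,t_2)=\int_0^{t_1}f(r,t_2)\,dr
\]
are continuously differentiable on $T$. These functions are the partial derivatives of $F$. The density need not be bounded. The prior is \emph{negatively dependent} if $F_i$ is nondecreasing in $t_i$ for $i=1,2$, so that a stronger type expects a weaker opponent.

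\begin{df}
The prior is Archimedean if $F(t)=\psi(\varphi(t_1)+\varphi(t_2))$, where $\psi:[0,\infty)\to(0,1]$ is a decreasing bijection with a continuous, positive second derivative on $(0,\infty)$, and $\varphi=\psi^{-1}$.
\end{df}

Every such prior is regular. Independence corresponds to $\psi(z)=e^{-z}$, the Clayton copula to $\psi(z)=(1+z)^{-1/\theta}$ with $\theta>0$, and the Gumbel copula to $\psi(z)=\exp(-z^{1/\theta})$ with $\theta\geq1$. The Frank copula has
\begin{equation}\label{frank}
\psi(z)=\theta^{-1}\log\big(1+(e^\theta-1)e^{-z}\big),\qquad\theta\neq0,
\end{equation}
and with this sign convention it is negatively dependent for $\theta>0$. Archimedean priors also arise from a common shock. If, given an unobserved state $\omega>0$, the disagreement payoffs are independent with continuous distribution functions $D_1^\omega$ and $D_2^\omega$, then their copula is Archimedean, whatever the distribution of $\omega$ (Marshall and Olkin, 1988). A Gaussian copula with correlation $0<|\rho|<1$ is regular but not Archimedean.

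\subsection{Mechanisms and their properties}

By the revelation principle we consider direct mechanisms $\mu=(q,P)$. At the reports $t$, the players agree on issue $k$ with probability $q^k(t)$, and player 1 pays player 2 the amount $P(t)$. The payment can have either sign and may be due even if there is no agreement. All these functions are measurable, and $P$ is bounded by a constant that may depend on the mechanism.\footnote{Boundedness only serves to make expectations well defined. If $\psi''$ is nonincreasing, our proofs go through for every $P$ that is integrable under the prior.} Relative to disagreement, the players' payoffs are
\[
\sum_kq^kv^k(t_1)-P\qquad\text{and}\qquad P-\sum_kq^kc^k(t_2).
\]
The word \emph{mechanism} will include incentive compatibility: for every type, the truth is a best reply to truthful reporting. We write $U_i^\mu(t_i)$ for the resulting interim utility. The mechanism is \emph{individually rational} if $U_i^\mu\geq0$ for $i=1,2$. More generally, its \emph{deficit}
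\[
\sigma(\mu)=-\inf_{t_1}U_1^\mu(t_1)-\inf_{t_2}U_2^\mu(t_2)
\]
is the least lump sum that, suitably divided, makes all types participate.

The expected surplus is $W(q)=\sum_kE[q^k(v^k-c^k)]$. It is maximized by the rule $q^*$ that agrees on issue $k$ exactly when $v^k>c^k$. We write $W^*=W(q^*)$.

\begin{df}
Mechanism $\mu=(q,P)$ is efficient if $W(q)=W^*$.
\end{df}

\section{The Archimedean case}

Our first main result extends the theorem of Myerson and Satterthwaite from independent to Archimedean priors. It also rules out approximate efficiency, which is what bets typically deliver when there is a continuum of types.

\begin{tm}
If the prior is Archimedean and $\Gamma$ is overlapping, then there is $\delta>0$ such that every individually rational mechanism has $W(q)\leq W^*-\delta$.
\end{tm}

We relabel the types as $x=\varphi(t_1)$ and $y=\varphi(t_2)$, so that the strongest types are those near $0$. Write
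\[
g=\psi'',\qquad G=-\psi',\qquad \tilde v^k=v^k\circ\psi,\qquad\tilde c^k=c^k\circ\psi .
\]
The probability that the new labels exceed $x$ and $y$ is $\psi(x+y)$, so they have density $g(x+y)$ on $(0,\infty)^2$. This is a standard representation of Archimedean copulas (McNeil and Ne\v{s}lehov\'a, 2009). For $\eps\geq0$, let $\nu_\eps$ be the measure on $(0,\infty)^2$ with density $g(x+y+\eps)$. Regarding $q$ and $P$ as functions of the new labels, define
\[
W_\eps(q)=\sum_k\int q^k(x,y)\,\big[\tilde v^k(x+\eps)-\tilde c^k(y+\eps)\big]\,d\nu_\eps .
\]
The first lemma is a restriction on $q$ in which the payments do not appear.

\begin{lm}
If the prior is Archimedean, then for every mechanism $\mu=(q,P)$ and every $\eps>0$,
\[
W_\eps(q)\leq W(q)+(1-\psi(\eps))\,\sigma(\mu).
\]
\end{lm}

\begin{proof}[Proof of Lemma 1]
The types of player 1 with a label of at most $\eps$ have probability $1-\psi(\eps)$. Every other type has a label $x+\eps$ with $x>0$, and could report $x$. Hence
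\[
E[U_1^\mu]\geq(1-\psi(\eps))\inf U_1^\mu+\int\Big[\sum_kq^k(x,y)\tilde v^k(x+\eps)-P(x,y)\Big]d\nu_\eps .
\]
The same argument for player 2 leads to the same measure:
\[
E[U_2^\mu]\geq(1-\psi(\eps))\inf U_2^\mu+\int\Big[P(x,y)-\sum_kq^k(x,y)\tilde c^k(y+\eps)\Big]d\nu_\eps .
\]
Add the two inequalities and use $E[U_1^\mu]+E[U_2^\mu]=W(q)$.
\end{proof}

The second lemma evaluates this restriction at the efficient rule. Let
\[
\Delta=\sum_k\int_{I^k}G\Big(\varphi\big(\Pr\{c^k<p<v^k\}\big)\Big)\,dp .
\]
The integrand is positive, so $\Delta>0$ if $\Gamma$ is overlapping.

\begin{lm}
If the prior is Archimedean, then $\liminf_{\eps\downarrow0}\,[W_\eps(q^*)-W^*]/\eps\geq\Delta$.
\end{lm}

The proof is in the Appendix, and its idea is as follows. The surplus on an issue is the length of the set of prices that both players would accept. The types that accept a given price in $I^k$ form a quadrant, with probability $\psi(z)$, say. Passing to $W_\eps$ moves both sides of the quadrant outward by $\eps$, but shifts the density only once. The mass becomes $\psi(z-\eps)$, which is a first-order gain of $\eps G(z)$.

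\begin{proof}[Proof of Theorem 1]
By Lemma 2 we can fix $\eps>0$ with $W_\eps(q^*)>W^*$. Suppose there are individually rational mechanisms $(q_n,P_n)$ with $W(q_n)\to W^*$. Their deficits are nonpositive, so Lemma 1 gives $W_\eps(q_n)\leq W^*$. We have
\[
W^*-W(q_n)=\sum_kE\big[\,|v^k-c^k|\,|q_n^k-q^{*k}|\,\big].
\]
Since $g>0$, along a subsequence $q_n^k\to q^{*k}$ almost everywhere on the set where $\tilde v^k(x)\neq\tilde c^k(y)$, for every $k$. On the remaining set, $q^{*k}=0$ and $\tilde v^k(x+\eps)-\tilde c^k(y+\eps)\geq0$. Bounded convergence now gives $\liminf_nW_\eps(q_n)\geq W_\eps(q^*)>W^*$ along this subsequence, a contradiction.
\end{proof}

Three remarks clarify the scope of the theorem.

\medskip
\noindent\textbf{Remark 1: A broker can restore efficiency.}

\noindent The impossibility is not caused by a lack of variation in beliefs. For every Frank prior and every overlapping problem, efficiency and individual rationality can be achieved if the budget has to balance only in expectation. The Appendix gives the argument, which follows McAfee and Reny (1992).

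\medskip
\noindent\textbf{Remark 2: Burning money.}

\noindent Suppose player 2 receives only $P-L$, where $L\geq0$ is bounded. The right-hand side in Lemma 1 then acquires the term $\int L\,d\nu_\eps-\int L\,d\nu_0$. This is nonpositive if $g$ is nonincreasing, as it is in all common-shock models. For such priors, Theorem 1 holds even if money can be destroyed.

\medskip
\noindent\textbf{Remark 3: Nearby priors require large bets.}

\noindent Fix an Archimedean $f$, an overlapping $\Gamma$, and $\eps$ as in the proof of Theorem 1. Suppose a mechanism with $|P|\leq B$ is efficient and individually rational under another regular prior $f'$. The two deviations in Lemma 1 are unprofitable under $f'$. Evaluating them under $f$ changes each expectation by at most a constant times $(B+1)\|f-f'\|_1$. Since $W_\eps(q)\geq W_\eps(q^*)>W^*$ for every efficient $q$, we get $B+1\geq\kappa/\|f-f'\|_1$, where $\kappa>0$ depends only on $f$ and $\Gamma$.

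\section{The non-Archimedean case}

In this Section we show that Theorem 1 holds for no other regular prior.

\begin{tm}
Suppose the prior is regular and not Archimedean.

(1) There is an overlapping problem with five issues, four of them one-sided, that has an efficient and individually rational mechanism.

(2) If the prior is negatively dependent, then to every problem one can add four one-sided issues so that the enlarged problem has an efficient and individually rational mechanism.
\end{tm}

\begin{cor}
A regular prior is Archimedean if and only if no overlapping problem, with any finite number of issues, has an efficient and individually rational mechanism.
\end{cor}

We begin with a version of a criterion of Abel, which Genest and MacKay (1986) applied to copulas. For completeness it is proved in the Appendix.

\begin{lm}
Suppose the prior is regular and not Archimedean, and let $\Lambda=F_1/F_2$. Then there are $r_1<r_2$ and $s_1<s_2$ in $(0,1)$ with
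$\Lambda(r_1,s_1)\Lambda(r_2,s_2)\neq\Lambda(r_1,s_2)\Lambda(r_2,s_1)$.
\end{lm}

We call $r_1,r_2$ the thresholds of player 1 and $s_1,s_2$ those of player 2. A type or report that equals a threshold counts as being below it. The next lemma constructs the bet. Its point is that even the types above both thresholds, who gain nothing from the four issues themselves, receive a positive payoff.

\begin{lm}
For thresholds as in Lemma 3, there are a problem with four one-sided issues and an efficient mechanism $\mu$ for it such that
\[
U_1^\mu(t_1)\geq(r_2-t_1)^++F_1(t_1,s_2),\qquad U_2^\mu(t_2)\geq(s_2-t_2)^++F_2(r_2,t_2).
\]
Moreover, a report on the wrong side of one of a player's thresholds costs that player at least the distance between the true type and the threshold.
\end{lm}

\begin{proof}[Proof of Lemma 4]
Consider the following equations in four unknowns $w_{lm}$:
\begin{equation}\label{system}
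\sum_mw_{lm}F_1(r_l,s_m)=1\quad(l=1,2),\qquad\sum_lw_{lm}F_2(r_l,s_m)=-1\quad(m=1,2).
\end{equation}
If the left-hand sides were linearly dependent, there would be numbers $\alpha_l,\beta_m$, not all zero, with $\alpha_lF_1(r_l,s_m)=\beta_mF_2(r_l,s_m)$ for all $l,m$. Since $F_1,F_2>0$, none of them would be zero, and $\Lambda(r_l,s_m)=\beta_m/\alpha_l$ would contradict the choice of the thresholds. Hence \eqref{system} has a solution.

For $l=1,2$, take an issue with $v=M(r_l-t_1)$ and $c=0$. For $m=1,2$, take an issue with $v=0$ and $c=M(t_2-s_m)$. The constant $M>0$ is chosen below. Given the reports $\hat t$, let $A_l=\one\{\hat t_1\leq r_l\}$ and $B_m=\one\{\hat t_2\leq s_m\}$. The players agree on an issue when the corresponding indicator equals $1$, which is efficient. Player 2 pays player 1
\[
\sum_{l,m}w_{lm}\big[A_lB_m-F_1(r_l,s_m)A_l-F_2(r_l,s_m)B_m\big].
\]
By \eqref{system}, the players' expected payoffs against a truthful opponent are
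\begin{align*}
&\sum_lA_l\big[M(r_l-t_1)+e_l(t_1)\big]+F_1(t_1,s_1)+F_1(t_1,s_2),\\
&\sum_mB_m\big[M(s_m-t_2)-\bar e_m(t_2)\big]+F_2(r_1,t_2)+F_2(r_2,t_2),
\end{align*}
where
\[
e_l(t_1)=\sum_mw_{lm}[F_1(t_1,s_m)-F_1(r_l,s_m)],\quad
\bar e_m(t_2)=\sum_lw_{lm}[F_2(r_l,t_2)-F_2(r_l,s_m)].
\]
The function $e_l$ is bounded, is differentiable at $r_l$, and vanishes there. The same holds for $\bar e_m$ at $s_m$. For $M$ large we therefore have $|e_l(t_1)|\leq(M-1)|r_l-t_1|$ and $|\bar e_m(t_2)|\leq(M-1)|s_m-t_2|$ for all types. The coefficient of $A_l$ then has the sign of $r_l-t_1$ and is at least $|r_l-t_1|$ in absolute value, and similarly for $B_m$. All claims follow.
\end{proof}

The remaining issues are settled by an adaptation of the mechanism of d'Aspremont and G\'erard-Varet (1979). Fix an issue $(v,c)$ with overlap $I$. Let $H(p|t_1)=\Pr\{c(t_2)\leq p\mid t_1\}$. For $v(1)<p<v(0)$, let $\tau(p)$ be the largest type with value $p$. Define
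\[
b(t_1)=\min\{v(t_1),c(1)\},\qquad R(b)=\int_{v(1)}^bH(p|\tau(p))\,dp .
\]
In the \emph{offer scheme}, the report of player 1 determines an offer $b=b(\hat t_1)$. The players agree, at price $b$, if $c(\hat t_2)\leq b$. Whether or not they agree, player 2 pays player 1 the rebate $R(b)$.

Under truthful reporting the outcome is efficient and $U_1\geq0$. For player 2 the truth is a dominant strategy, and she loses at most the rebate. Since $H(p|\cdot)=0$ for $p<c(0)$, and $b(t_1)>p$ implies $t_1\leq\tau(p)$, we have
\begin{equation}\label{loss}
U_2(t_2)\geq-\int_IH(p|\tau(p))\,F_2(\tau(p),t_2)\,dp .
\end{equation}
Only the incentives of player 1 are in doubt. If type $t_1$ offers $b$, he gets
\[
\Pi(b|t_1)=(v(t_1)-b)H(b|t_1)+R(b).
\]
Let $b^*=b(t_1)$. Either $b^*=v(t_1)$ or $H(b^*|t_1)=1$, and therefore
\begin{equation}\label{gap}
\Pi(b^*|t_1)-\Pi(b|t_1)=(v(t_1)-b^*)\big(1-H(b|t_1)\big)+\int_b^{b^*}\big[H(p|\tau(p))-H(b|t_1)\big]dp .
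\end{equation}

\begin{lm}
If the prior is negatively dependent, the offer scheme is incentive compatible.
\end{lm}

\begin{proof}[Proof of Lemma 5]
The first term on the right of \eqref{gap} is nonnegative. If $b<p<b^*$, then $\tau(p)>t_1$, so that $H(p|\tau(p))\geq H(p|t_1)\geq H(b|t_1)$. If $b^*<p<b$, then $b^*=v(t_1)$ and $\tau(p)<t_1$, and these inequalities are reversed. In both cases the integral in \eqref{gap} is nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Multiply all values, costs and payments in Lemma 4 by a number $N\geq1$. Use the resulting mechanism on its four issues and the offer scheme on all other issues, with a single report from each player. Under truthful reporting this is efficient and $U_1\geq0$, and player 2 cannot gain by lying. It remains to check the incentives of player 1 and the participation of player 2.

We start with part (2). Lemma 5 gives incentive compatibility. By \eqref{loss}, player 2 loses at most the total length of the intervals $I^k$ on the original issues. Distinguishing $t_2\leq s_1$ from $t_2>s_1$, we see that she gains at least $N\min\{s_2-s_1,F_2(r_2,s_1)\}$ on the four new ones. For large $N$ she participates.

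For part (1), choose $\delta>0$ with $J=[r_1-\delta,r_2+\delta]\subset(0,1)$, and let $N=2/\delta$. The fifth issue has $v(t_1)=(r_2-t_1)/\eta$, where $0<\eta<r_2-r_1$. Its cost $c$ is $0$ up to $s_1$, is $1$ from $s_2$ on, and is linear in between. Then $v(1)<c(1)$, $I=(0,1)$ and $\tau(p)=r_2-\eta p$. By \eqref{loss}, player 2 loses at most $F_2(r_2,t_2)$ on this issue, so by Lemma 4 she participates.

Consider a type $t_1\in J$, and write $v=v(t_1)$. For $0\leq p<1$ we have $H(p|t_1)=F_1(t_1,s_1+p(s_2-s_1))$. By regularity there are $\gamma,L>0$, independent of $\eta$, with $\partial H/\partial p\geq\gamma$ and $|\partial H/\partial t_1|\leq L$ on $[0,1)\times J$. Choose $\eta\leq\gamma/L$. For $0<b<1$,
\[
\frac{\partial\Pi}{\partial b}(b|t_1)=(v-b)\frac{\partial H}{\partial p}(b|t_1)+\big[H(b|\tau(b))-H(b|t_1)\big].
\]
Since $\tau(b)-t_1=\eta(v-b)$, the bracket is at most $\gamma|v-b|$ in absolute value. Hence $(v-b)\,\partial\Pi/\partial b\geq0$. Furthermore, $\Pi=0$ for $b<0$, and the jumps of $\Pi$ at $b=0$ and $b=1$ are positive multiples of $v$ and $v-1$, respectively. Thus $\Pi$ is nondecreasing for $b\leq v$ and nonincreasing for $b\geq v$, and the truth is optimal.

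Finally, consider a type $t_1\notin J$. A lie gains him at most $2$ on the fifth issue, since $\Pi(b|t_1)\leq v^++1$ and $\Pi(b^*|t_1)\geq(v-1)^+$. All reports up to $r_1$ lead to the offer $1$, and all reports above $r_2$ lead to $\Pi=0$. To gain anything, he must therefore report on the wrong side of a threshold. By Lemma 4 this costs him at least $N\delta=2$.
\end{proof}

For some priors a single issue suffices. The proof of the next result is in the Appendix.

\begin{prop}
Let $f$ be regular and bounded away from zero. Suppose that, for some $r_0\in(0,1)$, all types $t_1\geq r_0$ hold the same belief $f(t_1,\cdot)=f^*$, and that $f^*$ is not uniform. Then there is an overlapping problem with one issue that has an efficient and individually rational mechanism. In this problem, value and cost each have a continuous positive density on a compact interval.
\end{prop}

For example, let $f(t)=1+\theta\chi(t_1)(2t_2-1)$, where $\chi$ is smooth and nondecreasing, has mean zero, and equals a positive constant near $1$. Proposition 1 applies for all small $\theta\neq0$. The prior is affiliated if $\theta>0$ and negatively dependent if $\theta<0$. Hence neither of these properties, nor closeness to independence, can replace the hypothesis of Theorem 1, even for one object.

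\section{Applications to bargaining theory}

Myerson and Satterthwaite also computed the subsidy that efficiency requires and the best mechanism without a subsidy. In this Section we use Lemma 1 to answer both questions for classes of correlated priors.

\subsection{The least subsidy}

\begin{tm}
If the prior is Archimedean and negatively dependent, then in every problem the least deficit of an efficient mechanism is
\[
\sigma^*=\sum_k\int_{I^k}\frac{\varphi'(1)}{\varphi'\big(\Pr\{c^k<p<v^k\}\big)}\,dp .
\]
It is attained by using the offer scheme on each issue.
\end{tm}

\begin{proof}[Proof of Theorem 3]
In the labels of Section 3, $F_1=G(x+y)/G(x)$ and $F_2=G(x+y)/G(y)$. Write $G(0)$ for the limit of $G$ at $0$. By negative dependence, $F_2$ does not fall as $y\downarrow0$, so
\begin{equation}\label{F2}
0<F_2\leq G(x)/G(0).
\end{equation}
In particular, $G(0)$ is finite. Since $G\circ\varphi=-1/\varphi'$, we have $\sigma^*=\Delta/G(0)$.

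An efficient $q$ differs from $q^*$ only at ties and on a null set, so $W_\eps(q)\geq W_\eps(q^*)$. Divide the inequality of Lemma 1 by $\eps$ and apply Lemma 2. This gives $G(0)\sigma(\mu)\geq\Delta$ for every efficient $\mu$.

Conversely, the offer scheme is incentive compatible by Lemma 5, and it has $U_1\geq0$. Fix an issue. For all but countably many $p\in I$, there are unique labels $x_p,y_p$ with $\tilde v(x_p)=\tilde c(y_p)=p$. For these $p$ we have $H(p|\tau(p))=G(x_p+y_p)/G(x_p)$ and $\psi(x_p+y_p)=\Pr\{c<p<v\}$. By \eqref{F2}, the integrand in \eqref{loss} is at most $G(x_p+y_p)/G(0)$. Summing over the issues gives $U_2\geq-\Delta/G(0)$.
\end{proof}

Under independence $\varphi=-\log$, and the integrand is $\Pr\{c^k<p\}\Pr\{v^k>p\}$, as in Myerson and Satterthwaite. The example from the Introduction has $v=1-t_1$, $c=t_2$ and the Frank prior \eqref{frank} with $\theta>0$. Here
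\[
\sigma^*=\frac{1}{1-e^{-\theta}}\int_0^1\frac{n(p)}{1+n(p)}\,dp,\qquad n(p)=\frac{(e^{\theta p}-1)(e^{\theta(1-p)}-1)}{e^\theta-1}<1 .
\]
This tends to $1/6$ as $\theta\to0$ and to $1/2$ as $\theta\to\infty$, while $W^*=\theta^{-1}\int_0^1\log(1+n(p))\,dp\leq(\log2)/\theta$.

\subsection{An optimal mechanism}

We now consider one issue with $\tilde v(x)=x$ and $\tilde c(y)=a-y$, where $a>0$. Thus the joint density of value and cost depends only on the gains from trade, $x+y-a$. We assume that $g$ is continuously differentiable, nonincreasing and log-concave. Value and cost are now unbounded, but $g$ decays at least exponentially, so Lemma 1 holds with the same proof. Since $g/G$ is nondecreasing, there is a unique $z_0>a$ with
\begin{equation}\label{z0}
z_0(z_0-a)\,g(z_0)=a\,G(z_0).
\end{equation}

\begin{prop}
In this linear problem, the following mechanism maximizes $W$ among all individually rational mechanisms. The players agree if and only if $x+y\geq z_0$. In that case the price is
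\[
\frac a2+\frac{a}{2z_0^2}\Big(\min\{x,z_0\}^2-\min\{y,z_0\}^2\Big),
\]
and otherwise nothing is paid. This mechanism is also individually rational \emph{ex post}.
\end{prop}

In these problems, therefore, the designer gains nothing from bets that expose a player to a loss, even though types may be correlated and bets of any size are allowed.

\section{Conclusion}

When two bargainers have only each other's money, every bet between them is zero-sum. We have shown that, among regular priors, this preserves the Myerson--Satterthwaite theorem in all overlapping multi-issue problems exactly when the prior is Archimedean.

The Archimedean class is small, since it is described by one function of one variable. It nevertheless contains most of the standard parametric copulas, and close to it efficiency requires very large payments. Outside the class, linking issues can remove the inefficiency altogether. This differs from the gains from linking in Jackson and Sonnenschein (2007), which come from averaging over many independent draws. Here each player has one draw, and the extra issues supply the stakes that keep a bet honest.

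We leave two questions open. The first is the exact class of priors for which the impossibility holds in all single-issue problems. It contains the Archimedean priors and excludes those of Proposition 1. The second is the optimal mechanism for Archimedean priors outside the linear case.

\newpage
\begin{center}
{\large\textbf{Appendix: Remaining proofs}}
\end{center}

\begin{proof}[Proof of Lemma 2]
It suffices to treat one issue, and we drop the index $k$. On $[0,\infty)$ the functions $\tilde v$ and $\tilde c$ are bounded and continuous, $\tilde v$ is nondecreasing, $\tilde c$ is nonincreasing, and $\tilde v(0)<\tilde c(0)$. For $p\in\mathbb R$, let
\[
x_p=\inf\{x\geq0:\tilde v(x)>p\},\qquad y_p=\inf\{y\geq0:\tilde c(y)<p\},\qquad z_p=x_p+y_p,
\]
with $\inf\emptyset=\infty$ and $\psi(\infty)=0$. Then $\Pr\{c<p<v\}=\psi(z_p)$. Choose $\underline z>0$ with $\tilde v(\underline z)<\tilde c(\underline z)$. The numbers $x_p$ and $y_p$ cannot both be below $\underline z$, so $z_p\geq\underline z$ for all $p$.

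Within $(0,\infty)^2$, define
\[
S=\{(x,y):\tilde v(x)>\tilde c(y)\},\qquad Q_\eps(p)=\{(x,y):x>x_p-\eps,\ y>y_p-\eps\}.
\]
For $(x,y)\in S$, the difference $\tilde v(x+\eps)-\tilde c(y+\eps)$ is positive and equals the length of $\{p:(x,y)\in Q_\eps(p)\}$. Also $Q_0(p)\subset S$. By Tonelli's theorem,
\[
W_\eps(q^*)-W^*=\int D_\eps(p)\,dp,\qquad D_\eps(p)=\nu_\eps\big(S\cap Q_\eps(p)\big)-\psi(z_p).
\]
Since $S\cap Q_\eps(p)$ contains $Q_0(p)$, we have
\[
D_\eps(p)\geq\psi(z_p+\eps)-\psi(z_p)\geq-\eps G(\underline z).
\]
Moreover, $D_\eps(p)\geq0$ if $z_p=\infty$, which holds for all $p$ outside a bounded interval. Fatou's lemma therefore applies to $D_\eps/\eps$. It remains to consider prices with $z_p<\infty$, and we may ignore the two prices $\tilde v(0)$ and $\tilde c(0)$.

Suppose first that $p<\tilde v(0)$. Then $x_p=0$, $y_p>0$ and $\tilde c(y_p)=p$. For small $\eps$ we have $\tilde c(y_p-\eps)<\tilde v(0)$, so that $Q_\eps(p)\subset S$. As $\nu_\eps(Q_\eps(p))=\psi(y_p)$, we get $D_\eps(p)=0$. The case $p>\tilde c(0)$ is symmetric.

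The remaining prices are those in $I$. For them, $x_p,y_p>0$ and $\tilde v(x_p)=\tilde c(y_p)=p$. For small $\eps$ we have $\nu_\eps(Q_\eps(p))=\psi(z_p-\eps)$. Fix $\eta\in(0,1)$. By definition, $\tilde v(x_p+\eta)>p>\tilde c(y_p+\eta)$. By continuity, for small $\eps$,
\[
\tilde v(x_p+\eta)>\tilde c(y_p-\eps)\qquad\text{and}\qquad\tilde v(x_p-\eps)>\tilde c(y_p+\eta).
\]
Hence $Q_\eps(p)\setminus S$ lies in the square $(x_p-\eps,x_p+\eta)\times(y_p-\eps,y_p+\eta)$, and it is disjoint from $Q_0(p)$. Its area is thus at most $2\eta\eps+\eps^2$. For small $\eps$, the density of $\nu_\eps$ on the square is at most $C$, the maximum of $g$ on $[z_p/2,z_p+3]$. Therefore
\[
\liminf_{\eps\downarrow0}D_\eps(p)/\eps\geq G(z_p)-2C\eta .
\]
Let $\eta\downarrow0$ and apply Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Remark 1]
Let the broker implement $q^*$ and pay each player the other's reported payoff from the decision. Truth is then a dominant strategy. Each player gets the whole realized surplus, and the broker expects to lose $W^*>0$. With $\xi_i=e^{\theta t_i}-1$ and $\kappa=1/(e^\theta-1)$, the Frank density is
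\[
f(t)=\theta\kappa\,e^{\theta(t_1+t_2)}(1+\kappa\xi_1\xi_2)^{-2}.
\]
It is continuous on $[0,1]^2$, so the interim utilities $U_i$ are continuous on $[0,1]$.

Suppose a finite signed measure $\lambda$ on $[0,1]$ satisfies $\int f(t_1,t_2)\,d\lambda(t_1)=0$ for all $t_2$. Expanding in powers of $\xi_2$ gives $\int e^{\theta t_1}\xi_1^n\,d\lambda=0$ for all $n\geq0$, so $\lambda=0$. By the Hahn--Banach theorem, the functions $E[\pi(t_2)|t_1]$, with $\pi$ continuous, are dense in $C[0,1]$. The broker can thus charge each player a fee that depends only on the other's report, and whose interim expectation lies between $U_i-W^*/2$ and $U_i$. Incentives and participation are preserved, and the fees raise at least $W^*$. Any excess is returned as a lump sum.
\end{proof}

\begin{proof}[Proof of Lemma 3]
Suppose there are no such thresholds. Then $\Lambda(t)=\alpha(t_1)/\beta(t_2)$ for positive, continuously differentiable functions $\alpha$ and $\beta$. Let $\varphi_1$ and $\varphi_2$ be antiderivatives of $-\alpha$ and $-\beta$. The coordinates $x=\varphi_1(t_1)$ and $y=\varphi_2(t_2)$ range over an open rectangle $X\times Y$, on which
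\[
\partial F/\partial x=-F_1/\alpha=-F_2/\beta=\partial F/\partial y .
\]
Hence $F=\psi(x+y)$ for a twice continuously differentiable function $\psi$ on $X+Y$, with $\psi>0$, $\psi'<0$ and $\psi''=f/(\alpha\beta)>0$.

As $t_2\to1$, $F(t)\to t_1$. If $\varphi_2(t_2)$ tended to $-\infty$, this limit could not depend on $t_1$. So $\varphi_2$, and likewise $\varphi_1$, has a finite limit at $1$, which we normalize to $0$. It follows that $\psi(\varphi_i(t_i))=t_i$ for $i=1,2$, so $\varphi_1=\varphi_2=\psi^{-1}$ and $X=Y=(0,\bar x)$ for some $\bar x$. If $\bar x$ were finite, it would belong to $X+Y$ and satisfy $\psi(\bar x)=0$, which is impossible. Thus $\bar x=\infty$ and the prior is Archimedean, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition 1]
Let $f\geq\gamma>0$ and choose $r_0<r<r'<1$. Take
\[
c(t_2)=t_2,\qquad v(t_1)=\frac{1-t_1}{1-r}+M\big((r-t_1)^+\big)^2 .
\]
Both functions have continuous nonzero derivatives, $I=(0,1)$, and $\tau(p)>r$ for $p\in I$. We use the offer scheme together with a quadratic scoring rule. Let
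\[
\ell(t_2)=\Pr\{t_1\geq r'\mid t_2\}=(1-r')f^*(t_2),\qquad Z(t)=-\big(\one\{t_1\geq r'\}-\ell(t_2)\big)^2 .
\]
At the reports $\hat t$, player 1 pays player 2 the additional amount
\[
N\Big[Z(\hat t_1,\hat t_2)-\int_0^1Z(\hat t_1,s)f^*(s)\,ds\Big],
\]
which lies in $[-N,N]$.

If type $t_2$ reports $\hat t_2$, her expected receipt from this bet is
\[
N\int_0^1\big(\ell(t_2)-\ell(s)\big)^2f^*(s)\,ds-N\big(\ell(t_2)-\ell(\hat t_2)\big)^2 .
\]
So the truth is optimal, and it yields at least $N$ times the variance of $\ell$ under $f^*$. This variance is positive, because $f^*$ is continuous, positive and not constant. Fix $N$ so that she receives at least $1$. By \eqref{loss} she then participates.

A type $t_1\geq r_0$ expects zero from the bet, whatever he reports. For him $H(p|\tau(p))=H(p|t_1)$ on $I$, so \eqref{gap} is nonnegative. He tells the truth and participates.

A type $t_1<r_0$ has $b^*=1$ and $v(t_1)-1\geq V$, where $V=M(r-r_0)^2$. His truthful payoff is at least $V-N$. By \eqref{gap}, offering $b$ costs him at least $(\gamma V-1)(1-b)$ in the offer scheme. A report below $r'$ does not affect the bet. Any other report gains at most $2N$ on the bet, and has $1-b\geq(r'-r)/(1-r)$. For large $M$ he therefore also tells the truth and participates.
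\end{proof}

\begin{proof}[Proof of Proposition 2]
The mechanism treats the players symmetrically, so we check its properties for player 1. Let $\bar x=\min\{x,z_0\}$. If there is agreement, then $\min\{y,z_0\}\geq z_0-\bar x$, so the price is at most $a\bar x/z_0\leq x$. This is \emph{ex-post} individual rationality.

All reports above $z_0$ are equivalent to $z_0$. Let type $x$ report $x'\in(0,z_0)$ and put $\zeta=z_0+x-x'$. His belief has density $g(x+y)/G(x)$, and the price at $y=z_0-x'$ is $ax'/z_0$. Hence $G(x)$ times the derivative of his payoff with respect to $x'$ is
\[
\Big(x-\frac{ax'}{z_0}\Big)g(\zeta)-\frac{ax'}{z_0^2}G(\zeta)
=(x-x')g(\zeta)+x'\Big(1-\frac a{z_0}\Big)G(\zeta)\Big[\frac{g(\zeta)}{G(\zeta)}-\frac{g(z_0)}{G(z_0)}\Big],
\]
where we used \eqref{z0}. Since $g/G$ is nondecreasing, this has the sign of $x-x'$. So the truth is optimal.

For optimality, write $z=x+y$ and $h=-g'/g$. The function $h$ is nonnegative and nondecreasing. For an individually rational mechanism, Lemma 1 gives
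\[
\iint q\,\big[(z-a+2\eps)g(z+\eps)-(z-a)g(z)\big]\,dx\,dy\leq0 .
\]
The function $(1+z)^2g'(z)$ is integrable, so the difference quotients of $g$ converge to $g'$ in $L^1((1+z)^2dz)$. Dividing by $\eps$ and letting $\eps\downarrow0$, we obtain
\begin{equation}\label{virtual}
\iint q\,\big[(z-a)h(z)-2\big]g(z)\,dx\,dy\geq0 .
\end{equation}
For the proposed rule $q_0=\one\{z\geq z_0\}$, integration by parts shows that the left-hand side is
\[
\int_{z_0}^\infty z\big[-(z-a)g'(z)-2g(z)\big]dz=z_0(z_0-a)g(z_0)-aG(z_0)=0 .
\]
Next, $g(z_0)=\int_{z_0}^\infty hg\,dz\geq h(z_0)G(z_0)$, so \eqref{z0} gives $(z_0-a)h(z_0)\leq a/z_0<1$. We can therefore define
\[
\lambda=\frac{z_0-a}{2-(z_0-a)h(z_0)}>0,\qquad\Phi(z)=(z-a)\big(1+\lambda h(z)\big)-2\lambda .
\]
The function $\Phi$ is negative for $z\leq a$, increasing for $z\geq a$, and zero at $z_0$. Adding $\lambda$ times \eqref{virtual} to the surplus gives
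\[
W(q)\leq\iint q\,\Phi g\,dx\,dy\leq\iint q_0\,\Phi g\,dx\,dy=W(q_0).\qedhere
\]
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item d'Aspremont, C. and L.-A. G\'erard-Varet (1979). Incentives and incomplete information. \emph{Journal of Public Economics} 11, 25--45.
\item Compte, O. and P. Jehiel (2009). Veto constraint in mechanism design: Inefficiency with correlated types. \emph{American Economic Journal: Microeconomics} 1, 182--206.
\item Cr\'emer, J. and R. McLean (1988). Full extraction of the surplus in Bayesian and dominant strategy auctions. \emph{Econometrica} 56, 1247--1257.
\item Dobzinski, S. and A. Shaulker (2024). Bilateral trade with correlated values. \emph{Proceedings of STOC 2024}; arXiv:2308.09964.
\item Genest, C. and R. J. MacKay (1986). Copules archim\'ediennes et familles de lois bidimensionnelles dont les marges sont donn\'ees. \emph{Canadian Journal of Statistics} 14, 145--159.
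\item Gresik, T. (1991). Efficient bilateral trade with statistically dependent beliefs. \emph{Journal of Economic Theory} 53, 199--205.
\item Holmstr\"om, B. (1982). Moral hazard in teams. \emph{Bell Journal of Economics} 13, 324--340.
\item Jackson, M. and H. Sonnenschein (2007). Overcoming incentive constraints by linking decisions. \emph{Econometrica} 75, 241--257.
\item Kartik, N., F. Squintani and K. Tinn (2026). Information revelation in constant-sum games: Elections and beyond. arXiv:2406.17084.
\item Kattwinkel, D., A. Niemeyer, J. Preusser and A. Winter (2022). Mechanisms without transfers for fully biased agents. Revised in 2026 as: Eliciting information from opposing factions. arXiv:2205.10910.
\item Kosenok, G. and S. Severinov (2008). Individually rational, budget-balanced mechanisms and allocation of surplus. \emph{Journal of Economic Theory} 140, 126--161.
\item Kosmopoulou, G. and S. Williams (1998). The robustness of the independent private value model in Bayesian mechanism design. \emph{Economic Theory} 11, 393--421.
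\item Kunimoto, T. and C. Zhang (2026). Working paper on locally robust implementation of efficient bilateral trade with correlated beliefs. Singapore Management University, \url{https://ink.library.smu.edu.sg/soe_research/2886}.
\item Legros, P. and S. Matthews (1993). Efficient and nearly-efficient partnerships. \emph{Review of Economic Studies} 60, 599--611.
\item Marshall, A. and I. Olkin (1988). Families of multivariate distributions. \emph{Journal of the American Statistical Association} 83, 834--841.
\item McAfee, R. P. and P. Reny (1992). Correlated information and mechanism design. \emph{Econometrica} 60, 395--421.
\item McNeil, A. and J. Ne\v{s}lehov\'a (2009). Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. \emph{Annals of Statistics} 37, 3059--3097.
\item Myerson, R. and M. Satterthwaite (1983). Efficient mechanisms for bilateral trading. \emph{Journal of Economic Theory} 29, 265--281.
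\item Neeman, Z. (2004). The relevance of private information in mechanism design. \emph{Journal of Economic Theory} 117, 55--77.
\item Van Damme, E. and X. Lang (2024). Two-person bargaining when the disagreement point is private information. arXiv:2211.06830.
\end{list}

\end{document}
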